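# Image Space Sampling Algorithm for Multiplicative Programming Problems with Oracle Complexity Optimal up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many convex subproblems are needed, in the worst case, to minimize a product of real powers of positive affine functions over a polytope within a factor $e^{\varepsilon}$. Suppose that $q$ exponents are positive and that the ranges of these $q$ factors are bounded by given intervals. From these data we define a number $H$ by means of one-dimensional zero-sum games. A randomized image space algorithm solves the problem with $O(q^3\ln^2(2q))\,e^H$ subproblems. Every algorithm that accesses the polytope only by minimizing convex functions over it needs $e^H$ subproblems, up to a factor polynomial in $q$, $1/\varepsilon$ and the weighted logarithmic ranges. For $p$ unit exponents, factors in a fixed interval $[1,z]$ and $\varepsilon=\delta p$, the base of the exponential in $p$ is asymptotic to $\ln z/\sqrt{4\pi e\delta}$ as $\delta\to0$. For small $\delta$ and large $p$, rectangular branch and bound with chord relaxations is exponentially worse in the worst case. The base equals 1 exactly when $e^\delta$ is at least Specht's ratio. In that case one linear program suffices, and for every smaller fixed $\delta$ and rational $z$ the explicitly given problem is NP-hard.

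## 1. Introduction

We consider the multiplicative programming problem

$$
(\mathrm{MP})\qquad \min\ \phi(x)=\prod_{j=1}^p (c_j^Tx+d_j)^{\gamma_j}\quad\text{s.t. } x\in X=\{x\in\mathbb R^n: Ax\le b\}.
$$

Here $X$ is nonempty and bounded, and each factor $t_j(x)=c_j^Tx+d_j$ is positive on $X$. We assume $\gamma_j>0$ for $j\le q$ and $\gamma_j<0$ for $j>q$, with $q\ge1$. A point $x\in X$ is *$\varepsilon$-optimal* if $\phi(x)\le e^\varepsilon\min_X\phi$. We are given bounds $0<l_j\le t_j(x)\le u_j$ on $X$ for $j\le q$; the best such bounds cost $2q$ linear programs. Put

$$
z_j=u_j/l_j,\qquad W=\sum_{j\le q}\gamma_j\ln z_j,\qquad \omega=2+W/\varepsilon .
$$

The problem occurs in multiobjective decision making and engineering design (see [1, 2]), and it is NP-hard already with two factors [3].

Known methods include outer approximation [4], cutting planes [5], branch and bound [1, 2, 6, 7], and approximation schemes for a fixed number of factors [8–10]. Jiao et al. [6] estimate the complexity of a rectangular method in the image space. Zhang [7] branches on simplices, and only over the factors with positive exponents. The strongest bound we know for general $q$ comes from combining this restriction with geometric grids [10] and a second-order error estimate of the kind used by Vavasis [11]. It is

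$$
\prod_{j\le q}\max\Big\{1,\Big\lceil \ln z_j\sqrt{q\gamma_j/(8\varepsilon)}\Big\rceil\Big\}\tag{1}
$$

subproblems (see Remark 1).

Our starting point is Theorem 4 of Zhou, Li, Gao and Hou [1]. The iteration bound derived there is

$$
N_0=\sum_{j=1}^p\big\lceil\log_2(\mu\rho(u_j-l_j)/\varepsilon)\big\rceil,\qquad \mu=\sum_j|\gamma_j|,\quad \rho=\max_j\frac{\ln z_j}{u_j-l_j},
$$

where the ranges of all $p$ factors are used. That argument counts bisections along one branch, so it leads to a tree with about $2^{N_0}$ nodes. Remark 2 shows that $N_0$ itself cannot bound the number of iterations.

In this paper we determine the worst-case number of subproblems up to a polynomial factor, uniformly in the number of factors, the exponents, the ranges and the tolerance. It is governed by the number $H$ defined in (6). The results are as follows.

1. A sampling algorithm needs $O(q^3\ln^2(2q))e^H$ convex subproblems, and a deterministic version needs $O(q\ln(q\omega))$ times as many. Every algorithm that accesses $X$ only through convex minimization, even an adaptive and randomized one, needs at least $e^H/(30q\omega)-1$ (Theorem 4).
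2. We have $e^H\le\prod_{j\le q}\big(1+\ln z_j\sqrt{q\gamma_j/(4\pi e\varepsilon)}\big)$ (Theorem 2). When its terms are large, this improves (1) by about $\sqrt{\pi e/2}>2$ *per factor*. For unit exponents, a common range, a small tolerance per factor and many factors, no rectangular method with chord relaxations attains the new bound (Theorem 5).
3. For unit exponents and a fixed common range, the tolerance per factor at which $H$ vanishes is the exact threshold of polynomial-time approximability, unless P = NP (Theorem 6).

The gain is in the dependence on the number of factors. For fixed $q$, our upper bound has the same order $\varepsilon^{-q/2}$ as (1).

Several ideas are borrowed. Writing a product as a minimum of linear functions goes back at least to [4]. The number $H$ is a worst-case rate-distortion function in the dual form of [12, 13], and Lemma 3 is a nonasymptotic relative of Berger's covering lemma [12]. Hiding a vertex outside a known body is the usual device for oracle lower bounds, as in [14]. The gadget in Theorem 6 is a partition system in the spirit of [15].

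Section 2 reduces (MP) to a covering problem and evaluates $H$. Section 3 gives the algorithm, its convergence and its complexity. Section 4 contains the comparison with rectangular methods and the hardness result, and Section 5 concludes.

## 2. Equivalent Problem and Its Convex Majorants

Taking logarithms turns (MP) into

$$
(\mathrm{P1})\qquad \Psi^*=\min_{x\in X}\Psi(x),\qquad \Psi(x)=\sum_{j=1}^p\gamma_j\ln t_j(x).
$$

Let $T=\prod_{j\le q}[l_j,u_j]$, $t(x)=(t_1(x),\dots,t_q(x))$ and $F(t)=\sum_{j\le q}\gamma_j\ln t_j$. For $t,s>0$, the Itakura–Saito divergence is $\Delta(t,s)=t/s-1-\ln(t/s)\ge0$. For $t,s\in T$, put

$$
D(t,s)=\sum_{j\le q}\gamma_j\Delta(t_j,s_j)=F(s)+\nabla F(s)^T(t-s)-F(t).\tag{2}
$$

Direct expansion gives

$$
\Delta(t,s)=\Delta(t,r)+\Delta(r,s)+(1-t/r)(1-r/s).\tag{3}
$$

The last term is nonnegative when $r$ lies between $t$ and $s$. Hence moving $s$ to the nearest point of an interval that contains $t$ does not increase $\Delta(t,s)$. Also, if $t\le t'\le e^ht$ and $s\le s'\le e^hs$, then

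$$
\Delta(t,s)\le\Delta(t',s)+h,\qquad \Delta(t,s')\le\Delta(t,s)+h.\tag{4}
$$

For $s\in T$, consider the subproblem

$$
(\mathrm{P2}(s))\qquad \min_{x\in X}\ \sum_{j\le q}\gamma_j\frac{t_j(x)}{s_j}+\sum_{j>q}\gamma_j\ln t_j(x).
$$

It is convex, and it is a linear program when $q=p$.

**Lemma 1.** *Let $x^*$ solve (P1). If $D(t(x^*),s)\le\varepsilon$, then every solution $x_s$ of (P2($s$)) is $\varepsilon$-optimal.*

*Proof.* Up to a constant, the objective of (P2($s$)) is $\Psi(x)+D(t(x),s)$. Thus $\Psi(x_s)\le\Psi(x_s)+D(t(x_s),s)\le\Psi^*+D(t(x^*),s)$. ∎

A finite set $\mathcal S\subset T$ is an *$\varepsilon$-net* if each $t\in T$ has some $s\in\mathcal S$ with $D(t,s)\le\varepsilon$. By Lemma 1, one subproblem per point of a net solves (MP).

For $z\ge1$ and $\beta\ge0$, define $C(z,\beta)$ by

$$
e^{-C(z,\beta)}=\min_P\max_{s\in[1,z]}\int e^{-\beta\Delta(t,s)}P(dt)=\max_Q\min_{t\in[1,z]}\int e^{-\beta\Delta(t,s)}Q(ds).\tag{5}
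$$

Here $P$ and $Q$ range over probability measures on $[1,z]$, and the second equality is the minimax theorem for a continuous payoff on a compact square. By scaling, $[1,z]$ may be replaced by any interval with the same ratio of endpoints. By (3), the maximum over $s$ may be taken over all $s>0$. Define

$$
\Phi(\lambda)=\sum_{j\le q}C(z_j,\lambda\gamma_j),\qquad H=\sup_{\lambda\ge0}\{\Phi(\lambda)-\lambda\varepsilon\}\ \ge0.\tag{6}
$$

To evaluate $H$, we use

$$
Z(\beta)=\int_0^\infty e^{-\beta\Delta(y,1)}\frac{dy}{y}=e^\beta\beta^{-\beta}\Gamma(\beta),\qquad s_z=\frac{z-1}{\ln z},\qquad \sigma(z)=\ln s_z-1+\frac1{s_z}.
$$

We set $\sigma(1)=0$, and note that $C(1,\beta)=0$.

**Theorem 1.** *For $z>1$ and $0<\beta<\beta'$:*

1. $\ln z/Z(\beta)\le e^{C(z,\beta)}\le1+\ln z/Z(\beta)$;
2. $C(z,\beta)\le C(z,\beta')\le C(z,\beta)+\ln(\beta'/\beta)$;
3. $\beta\sigma(z)-\beta^2z^2/2\le C(z,\beta)\le\beta\sigma(z)$.

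*Proof.* (1) The choice $P(dt)=dt/(t\ln z)$ gives the left inequality. For the right one, put

$$
m_-=\int_0^1e^{-\beta\Delta(1,s)}\frac{ds}s,\qquad m_+=\int_1^\infty e^{-\beta\Delta(1,s)}\frac{ds}s,
$$

so that $m_-+m_+=Z(\beta)$. Let $\nu$ be the measure $ds/s$ on $[1,z]$ together with atoms $m_-$ at $1$ and $m_+$ at $z$. Fix $t\in[1,z]$. By (3), the integral of $e^{-\beta\Delta(t,s)}\,ds/s$ over $s<1$ is at most $m_-e^{-\beta\Delta(t,1)}$, and the integral over $s>z$ is at most $m_+e^{-\beta\Delta(t,z)}$. Hence $\int e^{-\beta\Delta(t,s)}\nu(ds)\ge Z(\beta)$. Take $Q=\nu/(\ln z+Z(\beta))$.

(2) The left inequality is immediate from (5). Let $Y_\beta$ be a gamma variable with shape $\beta$ and scale 1. Then $e^{-\beta\Delta(t,s)}/Z(\beta)$ is the density of $sY_\beta/\beta$ with respect to $dt/t$. Moreover, $Y_\beta$ has the law of $UY_{\beta'}$, where $U$ is an independent beta variable with parameters $(\beta,\beta'-\beta)$. Therefore

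$$
e^{-\beta\Delta(t,s)}=\frac{Z(\beta)}{Z(\beta')}\,\mathbb E\,e^{-\beta'\Delta(t,\,sU\beta'/\beta)}.
$$

The derivative of $\ln(\beta Z(\beta))$ is $(\ln\Gamma)'(\beta+1)-\ln\beta$, which is nonnegative by convexity of $\ln\Gamma$. So $Z(\beta)/Z(\beta')\le\beta'/\beta$. Integrating the identity against an optimal $P$ for $\beta'$ gives $e^{-C(z,\beta)}\le(\beta'/\beta)e^{-C(z,\beta')}$.

(3) We have $s_z\in[1,z]$ and $\Delta(1,s_z)=\Delta(z,s_z)=\sigma(z)$. By convexity in $t$, $\Delta(t,s_z)\le\sigma(z)$ on $[1,z]$, so the point mass $Q$ at $s_z$ gives the right inequality. Let $P$ be the measure on $\{1,z\}$ with mean $s_z$. By (3) with $r=s_z$, we have $\int\Delta(t,s)P(dt)\ge\sigma(z)$ for all $s$. Since $\Delta\le z$ on $[1,z]^2$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $e^{-C(z,\beta)}\le1-\beta\sigma(z)+\beta^2z^2/2$. The left inequality follows. ∎

**Theorem 2.** *The supremum in (6) is attained at some $\lambda\le q/\varepsilon$. We have $H=0$ if and only if $\varepsilon\ge\sum_{j\le q}\gamma_j\sigma(z_j)$. With $\Lambda_j=\ln z_j\sqrt{q\gamma_j/(4\pi e\varepsilon)}$,*

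$$
\prod_{j\le q}\Lambda_je^{-\varepsilon/(6q\gamma_j)}\le e^H\le\prod_{j\le q}(1+\Lambda_j).\tag{7}
$$

*Proof.* By parts 2 and 3 of Theorem 1, $\Phi$ is continuous on $[0,\infty)$. For $\lambda>\lambda'=q/\varepsilon$ we have $\Phi(\lambda)-\Phi(\lambda')\le q\ln(\lambda/\lambda')\le\varepsilon(\lambda-\lambda')$. This proves the first claim. The second follows from part 3, letting $\lambda\to0$ for the "only if" direction.

Stirling's formula gives $\sqrt{2\pi/\beta}\le Z(\beta)\le\sqrt{2\pi/\beta}\,e^{1/(12\beta)}$ for all $\beta>0$. Part 1 with $\lambda=q/(2\varepsilon)$ now yields the left side of (7). For the right side, part 1 gives

$$
e^{\Phi(\lambda)-\lambda\varepsilon}\le\prod_{j\le q}\Big(1+\ln z_j\sqrt{\gamma_j\lambda/(2\pi)}\;e^{-\lambda\varepsilon/q}\Big),
$$

and $\sqrt\lambda\,e^{-\lambda\varepsilon/q}\le\sqrt{q/(2e\varepsilon)}$. ∎

**Remark 1.** The number $e^{\sigma(z)}$ is Specht's ratio [16]. Its logarithm is the largest error of the chord relaxation in [1, Theorem 1]:

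$$
\sigma(z)=\max_{0\le\alpha\le1}\{\ln(1+\alpha(z-1))-\alpha\ln z\}.\tag{8}
$$

Hoeffding's lemma gives $\sigma(z)\le(\ln z)^2/8$. Cutting each range geometrically into pieces of error at most $\varepsilon/q$ therefore produces a net of size (1).

## 3. Algorithm, Convergence, and Its Complexity

A grid gives each factor a fixed share of the tolerance. The algorithm below lets the factors share it. It draws $s$ from a mixture of product distributions, each built from finite versions of the game (5).

### 3.1. Sampling Method

Let $B$ be the least positive integer with $e^B\ge12q(B+2)$. Then $B\ge5$, $B=O(\ln2q)$ and $e^B=O(q\ln2q)$. Put

$$
K=qB+1,\qquad \lambda_k=k/\varepsilon\ \ (0\le k\le K),\qquad h_j=\frac{\varepsilon}{qK\gamma_j}.
$$

Let $G_j$ be the set of points $u_je^{-ih_j}$, $i=0,1,\dots$, that lie in $[l_j,u_j]$. Then $|G_j|\le qK\omega$. Every point of $[l_j,u_j]$ can be rounded up to $G_j$ by a factor of at most $e^{h_j}$.

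For $t,s\in G_j$, define the truncated payoff

$$
w_{kj}(t,s)=\begin{cases}e^{-\lambda_k\gamma_j\Delta(t,s)}&\text{if }\lambda_k\gamma_j\Delta(t,s)\le B,\\0&\text{otherwise.}\end{cases}
$$

Let $v_{kj}>0$ be the value of this matrix game, in which the player choosing $s$ maximizes. Let $Q_{kj}$ be an optimal strategy of that player, so that

$$
\sum_sw_{kj}(t,s)Q_{kj}(s)\ge v_{kj}\qquad(t\in G_j).\tag{9}
$$

Clearly $v_{0j}=1$, and $v_{kj}$ is nonincreasing in $k$. Define

$$
\hat H=\max_{0\le k\le K}\Big\{\sum_{j\le q}\ln\frac1{v_{kj}}-k\Big\}\ge0.
$$

**Lemma 2.** $\hat H\le H+2$.

*Proof.* Fix $k\ge1$ and $j$, and write $\beta=\lambda_k\gamma_j$ and $v=v_{kj}$. It suffices to prove $e^{-C(z_j,\beta)}\le e^{2/q}v$. Let $P$ be an optimal strategy on $G_j$ of the minimizing player.

Given $s>0$, move it to the nearest point of $[l_j,u_j]$ and round up to $s'\in G_j$. Since $\beta h_j\le1/q$, (3) and (4) give

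$$
\beta\Delta(t,s')\le\beta\Delta(t,s)+1/q\qquad(t\in G_j).\tag{10}
$$

Consequently, for every $s>0$,

$$
P\{t:\beta\Delta(t,s)\le1\}\le P\{t:\beta\Delta(t,s')\le2\}\le e^2v.
$$

For an integer $i\ge1$, let $J_i=\{y:\beta(e^y-1-y)\le i\}$. By convexity $J_i\subset iJ_1$, so $i$ translates of the interval $J_1$ cover $J_i$. Substituting $y=\ln(t/s)$ gives $P\{t:\beta\Delta(t,s)\le i\}\le ie^2v$. Thus, for $s'\in G_j$,

$$
\int e^{-\beta\Delta(t,s')}P(dt)\le v+e^2v\sum_{i\ge B}(i+1)e^{-i}\le v\big(1+12(B+2)e^{-B}\big)\le e^{1/q}v.
$$

By (10), the same integral is at most $e^{2/q}v$ for every $s>0$. Now apply (5). ∎

For $0\le r\le qK$, put

$$
k_j(r)=\lfloor(r+q-j)/q\rfloor,\qquad Q^r=\bigotimes_{j\le q}Q_{k_j(r),j}.
$$

If $r=(k-1)q+i$ with $1\le i\le q$, then the first $i$ coordinates use level $k$ and the others use level $k-1$. So the levels rise from $0$ to $K$, one coordinate at a time. Finally, let

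$$
M=(qK+1)e^{\hat H+B+2}.
$$

### 3.2. Algorithmic Statement

**Step 0.** Choose a failure probability $\tau\in(0,1)$. Solve the matrix games, compute $M$, and set $N=\lceil M\ln(1/\tau)\rceil$ and $UB=+\infty$.

**Step 1.** Draw $r$ uniformly from $\{0,\dots,qK\}$, and then draw $s$ from $Q^r$, independently of earlier draws.

**Step 2.** Compute a solution $x_s$ of (P2($s$)). If $\Psi(x_s)<UB$, set $\hat x=x_s$ and $UB=\Psi(x_s)$.

**Step 3.** If $N$ subproblems have been solved, return $\hat x$. Otherwise go to Step 1.

Step 0 solves $O(q^2\ln2q)$ matrix games, each of order at most $qK\omega$. Only their solutions and the incumbent are stored.

### 3.3. Convergence of the Algorithm

Put $G=\prod_jG_j$ and $\varepsilon'=(1-1/K)\varepsilon$.

**Lemma 3.** *For every $t\in G$, the point $s$ drawn in Step 1 satisfies $D(t,s)\le\varepsilon'$ with probability at least $1/M$.*

*Proof.* Fix $t$. Let $S_{kj}$ be independent random variables with

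$$
\Pr(S_{kj}=s)=w_{kj}(t_j,s)Q_{kj}(s)/Z_{kj},
$$

where the normalizing constant satisfies $Z_{kj}\ge v_{kj}$ by (9). Because the payoff is truncated, almost surely

$$
\lambda_k\gamma_j\Delta(t_j,S_{kj})\le B\qquad\text{for all }k,j.\tag{11}
$$

Let $S^r=(S_{k_j(r),j})_{j\le q}$, and let $L_r$ be the density of its law with respect to $Q^r$. Then $L_0=1$. For $r=(k-1)q+i$ with $1\le i\le q$, monotonicity in $k$ gives

$$
\ln L_r(s)\le\sum_j\ln\frac1{v_{kj}}-\lambda_{k-1}D(t,s)\le\hat H+k-\lambda_{k-1}D(t,s).\tag{12}
$$

Define $E_r=\{s\in G:D(t,s)\le\varepsilon',\ L_r(s)\le e^{\hat H+B+2}\}$. We claim that almost surely $S^r\in E_r$ for some $r$.

By (11), $D(t,S^{qK})\le qB/\lambda_K=\varepsilon'$. So there is a first index $r$ with $D(t,S^r)\le\varepsilon'$. If $r=0$, the claim holds. Otherwise write $r=(k-1)q+i$ with $1\le i\le q$. The vector $S^{r-1}$ differs from $S^r$ only in coordinate $i$, where it equals $S_{k-1,i}$. By (11) and the choice of $r$,

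$$
\lambda_{k-1}D(t,S^r)\ge\lambda_{k-1}D(t,S^{r-1})-B\ge(k-1)(1-1/K)-B\ge k-2-B.
$$

Together with (12), this proves the claim. Hence

$$
1\le\sum_r\Pr(S^r\in E_r)\le e^{\hat H+B+2}\sum_rQ^r\{s:D(t,s)\le\varepsilon'\}.
$$

Dividing by $qK+1$ completes the proof. ∎

**Theorem 3.** *The algorithm returns an $\varepsilon$-optimal solution with probability at least $1-\tau$. If instead $N=\lceil M(q\ln(qK\omega)+\ln(1/\tau))\rceil$, then with probability at least $1-\tau$ the sampled points form an $\varepsilon$-net of $T$.*

*Proof.* Round a point $t\in T$ up to $t'\in G$. By (4),

$$
D(t,s)\le D(t',s)+\sum_j\gamma_jh_j=D(t',s)+\varepsilon/K.
$$

By Lemma 3, the probability that no sample satisfies $D(t',s)\le\varepsilon'$ is at most $e^{-N/M}$. For the first claim, take $t=t(x^*)$ and use Lemma 1. For the second, take a union bound over the at most $(qK\omega)^q$ points of $G$. ∎

### 3.4. Computational Complexity of the Algorithm

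We compare the algorithm with all methods that access $X$ through a *convex oracle*. A query is any closed convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The answer is an arbitrary minimizer of $g$ over $X$, or the statement that $g\equiv+\infty$ on $X$. This covers (P2($s$)), linear and convex relaxations over branching cells, range computations and projections. All data other than $X$ are known, and other computation is free.

Fix the exponents, $T$ and $\varepsilon$. Let $N^*$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-optimal solution with probability at least $1/2$, for every instance with $t(X)\subset T$.

The hard instances have $t_j(x)=x_j$ for $j\le q$, and their other factors equal 1. Thus $\Psi=F$. For $\theta\le F(u)$ and $\xi>0$, there is a nonempty polytope $X(\theta,\xi)$ with

$$
\{t\in T:F(t)\ge\theta\}\subset X(\theta,\xi)\subset\{t\in T:F(t)\ge\theta-\xi\}.\tag{13}
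$$

To construct it, interpolate $\gamma_j\ln t_j$ piecewise linearly, with breakpoints whose values differ by at most $\xi/q$. Require the sum of these concave interpolants to be at least $\theta-\xi$. With $q$ auxiliary variables, this takes $O(q+qW/\xi)$ linear inequalities.

**Lemma 4.** *Let $H\ge3$. There are a polytope $X_0$ of the form (13) with $\xi=\varepsilon/q$, a probability measure $\Pi$ on $T$, and a Borel set $I\subset T$ such that:*

1. *$F(a)<\min_{X_0}F-\varepsilon$ for all $a\in I$;*
2. *$\Pi(I)\ge1/(2q\omega)$;*
3. *if $S\subset T$ is convex and disjoint from $X_0$, then $S\cap I$ lies in a closed set of measure at most $e^{2-H}$.*

*Proof.* Let $\lambda\le q/\varepsilon$ attain (6). Let $\Pi$ be the product of the optimal measures $P$ in (5) for the intervals $[l_j,u_j]$ and the parameters $\lambda\gamma_j$. By Markov's inequality, for every $s\in T$,

$$
\Pi\{a:D(a,s)\le\varepsilon+2\xi\}\le e^{\lambda(\varepsilon+2\xi)-\Phi(\lambda)}\le e^{2-H}.\tag{14}
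$$

Since $D(a,u)\le F(u)-F(a)$, the set where $F(a)\ge F(u)-\varepsilon-\xi$ has measure at most $e^{2-H}<1/2$. The rest of $T$ is the union of the slices

$$
\{a\in T:\theta-\varepsilon-2\xi\le F(a)<\theta-\varepsilon-\xi\},\qquad \theta=F(u)-i\xi,\quad i=0,1,\dots
$$

At most $W/\xi\le q\omega$ of them are nonempty. Let $I$ be a slice of largest measure, and let $X_0=X(\theta,\xi)$ for its value of $\theta$. Parts 1 and 2 follow.

Let $S\ne\emptyset$ be as in part 3. By (13), $F<\theta$ on $S$. Let $s$ maximize $F$ on the closure of $S$. Then $F(s)\le\theta$, and $\nabla F(s)^T(a-s)\le0$ for all $a\in S$. By (2), each $a\in S\cap I$ satisfies $D(a,s)\le\theta-F(a)\le\varepsilon+2\xi$. Now apply (14). ∎

**Theorem 4.** *For all exponents with $q\ge1$, all boxes $T$ and all $\varepsilon>0$,*

$$
\frac{e^H}{30q\omega}-1\ \le\ N^*\ \le\ O\big(q^3\ln^2(2q)\big)\,e^H.
$$

*The algorithm of Section 3.2 attains the upper bound. Moreover, a fixed list of $O(q^4\ln^2(2q)\ln(q\omega))\,e^H$ points $s$, depending only on the exponents, $T$ and $\varepsilon$, yields an $\varepsilon$-optimal solution of every instance through the subproblems (P2($s$)). The implied constants are absolute.*

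*Proof.* By Lemma 2, $M\le(qK+1)e^{B+4}e^H=O(q^3\ln^2(2q))e^H$. Both upper bounds follow from Theorem 3 with $\tau=1/2$.

The lower bound is trivial if $H<3$. Otherwise, apply Lemma 4, and for $a\in T$ let $X_a=\operatorname{conv}(X_0\cup\{a\})$. If $a\in I$, then no point of $X_0$ is $\varepsilon$-optimal for $X_a$.

Let $Y$ be a convex set disjoint from $X_0$. The polytope $X_a$ meets $Y$ exactly when

$$
a=(1+\kappa)y-\kappa x\qquad\text{for some }y\in Y,\ x\in X_0,\ \kappa\ge0.
$$

A convex combination of two such points has the same form. So these points $a\in T$ form a convex set, and this set is disjoint from $X_0$. By parts 2 and 3 of Lemma 4, if $a$ is drawn from $\Pi$ conditioned on $I$, then $X_a$ meets $Y$ with probability at most $2q\omega e^{2-H}$.

Fix an oracle for $X_0$. Let the oracle for $X_a$ give the same answer whenever that answer is valid. For a query $g$, it is valid unless $X_a$ meets the convex set $\{g<\min_{X_0}g\}$, which is disjoint from $X_0$.

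Fix the random choices of an algorithm with at most $N$ queries, and run it on $X_0$. Its queries define at most $N$ such convex sets. If its output $x$ lies outside $X_0$, add the set $\{x\}$. If $X_a$ misses all these sets, the run on $X_a$ is identical, and its output is either infeasible or in $X_0$. In both cases the algorithm fails. Averaging over $a$ and over the random choices gives

$$
1/2\le(N+1)\,2q\omega e^{2-H}.
$$

Since $4e^2<30$, the lower bound follows. ∎

**Remark 2.** Take unit exponents, ranges within $[1,z]$, and $\varepsilon=\delta p$ with fixed $\delta<\sigma(z)$. The number $N_0$ from [1] is then $O(p)$, and the method of [1] solves $O(p)$ linear programs initially and two per iteration. By Theorems 2 and 4, exponentially many are necessary. Hence $N_0$ is not a valid iteration bound.

**Remark 3.** For branch and bound, the single explicit instance $X_0$ is already hard when $H\ge3$. Suppose that $T$ is covered by convex cells $S$, each with a convex underestimator $g_S$ of $F$ such that $g_S\ge\Psi^*-\varepsilon$ on $S\cap X_0$. The set $\{t\in S:g_S(t)<\Psi^*-\varepsilon\}$ is convex, misses $X_0$, and contains $S\cap I$. So there are at least $e^{H-2}/(2q\omega)$ cells.

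## 4. Comparison and Hardness for Unit Exponents

In this section all exponents equal 1, $T=[1,z]^p$ with $z>1$, and $\varepsilon=\delta p$. Thus we approximate the least geometric mean of the factors within $e^\delta$. Here

$$
H=pR,\qquad R=R(z,\delta)=\max_{\beta\ge0}\{C(z,\beta)-\beta\delta\}.
$$

For fixed $z$ and $\delta$, Theorem 4 gives $N^*=e^{Rp}$ up to a factor polynomial in $p$. By (7),

$$
\frac{e^{-\delta/6}\ln z}{\sqrt{4\pi e\delta}}\le e^R\le1+\frac{\ln z}{\sqrt{4\pi e\delta}}.\tag{15}
$$

Table 1 compares the bases of the exponentials. Its entries are evaluations of the formulas, not experimental results.

*Table 1: Base of the exponential in $p$.*

| $z$ | $\delta$ | Tree bound from [1], $\ln z/\delta$ | Grid bound (1) | Optimal base $e^R$ |
|---|---|---|---|---|
| 10 | $10^{-2}$ | 230 | 9 | between 3.93 and 4.94 |
| 100 | $10^{-2}$ | 461 | 17 | between 7.86 and 8.88 |
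| 100 | $10^{-4}$ | 46052 | 163 | between 78.7 and 79.8 |

The gap is not only a matter of analysis. For a box $V\subset T$, let $F_V$ be the sum of the chords of the logarithm over the sides of $V$. A *rectangular certificate* is a family of boxes covering $t(X)$ such that $F_V\ge\Psi^*-\varepsilon$ on each $V\cap t(X)$. A completed run of rectangular branch and bound with chord relaxations produces one. It consists of the leaves and of the slabs removed by range reductions based on these relaxations.

**Theorem 5.** *Fix $z>1$. For every sufficiently small $\delta>0$ and all sufficiently large $p$, there is an instance with $O(p^2)$ inequalities for which every rectangular certificate has at least $(5/4)^pe^{Rp}$ boxes.*

*Proof.* Let $\Pi$ make the coordinates $\ln t_j$ independent and uniform on $[0,\ln z]$. Some slice $I=\{\theta\le F<\theta+1\}$ with $\theta\le F(u)$ has measure at least $1/(1+p\ln z)$. Take the instance $X(\theta,1)$ of (13). It contains $I$, and $\Psi^*\ge\theta-1$. So every box $V$ of a certificate satisfies $F-F_V\le\varepsilon+2$ on $V\cap I$.

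On a side $[l,le^h]$ with $h>0$, the chord error at $le^y$ is

$$
g_h(y)=y-h\frac{e^y-1}{e^h-1}.
$$

It vanishes at $y=0$ and $y=h$, and $g_h''\le-\kappa$, where $\kappa=h/(e^h-1)$. Hence $g_h(y)\ge\kappa y(h-y)/2\ge\kappa h\min\{y,h-y\}/4$. With $\zeta=h\sqrt{\beta\kappa/8}$, we obtain

$$
\int_0^he^{-\beta g_h(y)}dy\le\sqrt{\frac8{\beta\kappa}}\ \frac{1-e^{-\zeta^2}}{\zeta}\le\min\Big\{\frac2{\sqrt{\beta\kappa}},\frac8{\beta\kappa h}\Big\}.
$$

The first term of the minimum comes from $1-e^{-\zeta^2}\le2\zeta^2/(2+\zeta^2)\le\zeta/\sqrt2$. Use it for $h\le\beta^{-1/4}$, and use the second term otherwise. As $\beta\to\infty$, the integral is at most $(2+o(1))/\sqrt\beta$, uniformly for $h\le\ln z$.

Take $\beta=1/(2\delta)$. Markov's inequality gives

$$
\Pi(V\cap I)\le e^{1/\delta}\Big((1+o(1))\frac{\sqrt{8e\delta}}{\ln z}\Big)^p,
$$

where $o(1)\to0$ as $\delta\to0$, independently of $p$. The boxes cover $I$, so their number is at least $\Pi(I)$ divided by this bound. The claim follows from (15) and $\sqrt{\pi/2}>5/4$. ∎

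Finally, we consider rational instances given explicitly, with encoding length $L$. We use the following theorem of Moshkovitz and Raz [17].

*For each fixed $\eta>0$, a 3SAT formula of size $m$ can be transformed in polynomial time into a bipartite graph with edge set $E$, where $|E|=m^{1+o(1)}$, label sets $\Sigma$ and $\Sigma'$ of constant size for its two sides, and possibly partial maps $f_e:\Sigma\to\Sigma'$ for $e\in E$. An edge is satisfied when $f_e$ maps its left label to its right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\eta$ of them.*

**Theorem 6.** *Fix a rational $z>1$ and a real $\delta>0$. Consider finding a $\delta p$-optimal solution when all exponents are 1 and all factors lie in $[1,z]$.*

1. *If $\delta\ge\sigma(z)$, that is, $R=0$, one linear program suffices.*
2. *For every $r>R$, there is a deterministic algorithm with running time $e^{rp}L^{O(1)}$.*
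3. *If $\delta<\sigma(z)$, the problem is NP-hard. Moreover, running time $2^{O(p^c)}L^{O(1)}$ with $c<1$ would imply that 3SAT can be decided in time $2^{O(m^{c'})}$ for some $c'<1$.*

*Proof.* (1) The point $(s_z,\dots,s_z)$ is a $\delta p$-net. Its subproblem minimizes $\sum_jt_j(x)$.

(2) The function $R(z,\cdot)$ is finite and convex, hence continuous. Choose $\delta'<\delta$ with $R(z,\delta')<r$. By Theorem 3 and Lemma 2, for some constant $\ell$ the box $[1,z]^\ell$ has a $\delta'\ell$-net with at most $e^{r\ell}$ points. A small perturbation makes it a rational $\delta\ell$-net. Take the product of $\lfloor p/\ell\rfloor$ copies, and use a fixed fine rational grid on the remaining coordinates. This is a $\delta p$-net with $O(e^{rp})$ points. Solve their linear programs and compare the products exactly.

(3) By (8), we can choose a rational $\alpha=a_1/a_2\in(0,1)$ and $\eta>0$ such that, with $\bar t=1+\alpha(z-1)$,

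$$
\ln\bar t-\eta(z-1)^2/8>\alpha\ln z+\delta.\tag{16}
$$

Apply the theorem above with this $\eta$. For each vertex $v$, introduce a probability vector $x_v$ on its labels. For each edge $e=(v,v')$ and each $i'\in\Sigma'$, require

$$
x_{v'}(i')=\sum_{i:\,f_e(i)=i'}x_v(i).
$$

These constraints define $X$. For each edge $e=(v,v')$ and each map $\chi:\Sigma\to\{1,\dots,a_2\}$, introduce the factor

$$
t_{e,\chi}(x)=1+(z-1)\sum_{i:\,\chi(i)\le a_1}x_v(i)\in[1,z].
$$

There are $p=|E|a_2^{|\Sigma|}=m^{1+o(1)}$ factors.

Suppose that the formula is satisfiable. A labeling that satisfies all edges gives a feasible point at which a fraction $\alpha$ of the factors equal $z$ and the rest equal 1. Thus $\Psi^*/p\le\alpha\ln z$.

Suppose that it is unsatisfiable, and let $x\in X$. Give each left vertex $v$ its most probable label, and give each right vertex $v'$ a random label drawn from $x_{v'}$. The edge $(v,v')$ is satisfied with probability at least $\|x_v\|_\infty\ge\|x_v\|_2^2$. So the average of $\|x_v\|_2^2$ over the edges is at most $\eta$.

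For uniformly random $\chi$, the factor $t_{e,\chi}(x)$ has mean $\bar t$ and variance at most $(z-1)^2\|x_v\|_2^2/4$. On $[1,z]$ we have $\ln t\ge\ln\bar t+(t-\bar t)/\bar t-(t-\bar t)^2/2$. Averaging over $\chi$ and $e$ gives

$$
\Psi(x)/p\ge\ln\bar t-\eta(z-1)^2/8.
$$

If $X$ is empty, which linear programming detects, the formula is unsatisfiable. Otherwise, by (16), the value of a $\delta p$-optimal solution decides satisfiability. Both assertions follow. ∎

## 5. Conclusion

For arbitrary exponents, ranges and tolerance, the convex oracle complexity of (MP) is $e^H$ up to a factor polynomial in $q$ and $\omega$, and a sampling algorithm in the image space attains it. For unit exponents and a common range, this identifies the optimal base of the exponential, which is smaller than that of every rectangular method with chord relaxations when the tolerance per factor is small. In the same setting, $H$ vanishes exactly where the problem is solvable in polynomial time, unless P = NP.

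The exponential lower bounds concern oracle methods and branch and bound. We do not know whether an algorithm that reads the inequalities of $X$ can achieve a smaller base than $e^R$.
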